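# The Size of the Networks Built by Constructive Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constructive learning algorithms grow a network of threshold neurons in stages. Each stage is trained to reduce the number of errors and is then frozen. These algorithms are meant to produce near-minimal networks, but their convergence proofs guarantee only one corrected pattern per stage. We determine the size of the networks they build on the standard random task: $\alpha N$ Gaussian patterns in $\mathbb R^N$ with random labels, where first $N\to\infty$ and then $\alpha\to\infty$.

With two classes and an error-minimizing trainer, both *MPyramid-real* and the *tiling-like* algorithm stop after $(2\ln2+o(1))\,\alpha/\ln\ln\alpha$ neurons. For *MPyramid-real* the order is the same with any fixed number of classes. The smallest networks have order $\alpha/\ln\alpha$, so neither algorithm is near-minimal. This remains true for every trainer within a constant factor of optimal. The storage capacity of the tiling-like algorithm with $k$ neurons is therefore $(\frac12+o(1))\,k\log_2\ln k$, which disproves a conjecture of Buhot and Gordon. In contrast, training two stages at a time gives networks of minimal order.

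## 1 Introduction

A constructive algorithm chooses the size of its network from the data. It adds a neuron or a small layer, trains it with some weight training algorithm $\mathcal A$, freezes it, and repeats until the training set is learned. The main argument for this approach is that the final size should reflect the complexity of the task.

### 1.1 Convergence and Network Size

Parekh, Yang and Honavar [15] extended Gallant's pyramid algorithm [12] to real inputs and $M$ classes. They proved that every new layer of the resulting *MPyramid-real* algorithm can remove at least one error. This bounds the number of layers only by the number of patterns. They posed the design of approximately optimal trainers as an open problem, with minimal networks as the intended outcome. This raises a prior question: if $\mathcal A$ minimized the errors at every stage, would the network be near-minimal?

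### 1.2 Storage Capacity of Constructive Algorithms

The same question has been studied in statistical physics for $\alpha N$ random patterns with two classes. Counting shows that about $\alpha/\log_2\alpha$ neurons are necessary [10, 13]. Equivalently, $k$ neurons store at most about $k\log_2k$ patterns per input.

West and Saad [19] investigated whether constructive algorithms attain this bound, but could not determine the asymptotic law. Buhot and Gordon [6, 7] analyzed the tiling-like algorithm of Biehl and Opper [3] with an error-minimizing trainer. Their cavity and replica calculations place its capacity between $0.924\,k$ and $2.11\,k\ln k$. They conjectured the law $k(\ln k)^\nu$ with $\nu>0$, and expected $\nu$ to be close to 1. These calculations are not rigorous, and they treat the errors left by one stage as fresh random labels for the next.

### 1.3 Results

We analyze the actual runs of both algorithms, with no independence assumption between stages and with arbitrary choices among equally good weights.

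- *Exact size.* With two classes, both algorithms need $(2+o(1))(\ln2-h(\varepsilon))\,\alpha/\ln\ln\alpha$ neurons to reach training error $\varepsilon$, where $h$ is the binary entropy (Theorems 1 and 2). In particular $\nu=0$.
- *Several classes.* For every fixed $M$, *MPyramid-real* builds $\Theta(\alpha/\ln\ln\alpha)$ layers.
- *Approximate trainers.* A trainer that always achieves a fraction $1/\rho$ of the best possible error reduction needs $\Omega(\alpha/(\ln\ln\alpha+\ln\rho))$ stages. To reach the minimal order it must therefore sometimes miss the best reduction by a factor polynomial in $\alpha$.
- *Source of the loss.* Optimizing two stages jointly in the same architectures gives $O(\alpha/\ln\alpha)$ stages (Theorem 3).

The lower bounds rest on two facts. First, a stage that changes many outputs always reveals a large available error reduction, at that stage or the next. Since the total reduction is bounded, most stages of a good trainer change few outputs. Second, a neuron that changes few outputs has only $(\ln\alpha)^{(1/2+o(1))N}$ possible behaviors, whatever the earlier neurons compute. An unrestricted neuron has about $\alpha^N$. The upper bounds rest on a progress estimate that holds for all sufficiently large error sets at once.

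A double logarithm is already known in two problems about a single halfspace. These are the capacity of the negative perceptron, found by Montanari, Zhong and Zhou [14], and the expected number of facets of a Gaussian polytope, found by Böröczky, Lugosi and Reitzner [4]. Here the offsets and targets are produced by earlier training, so we need estimates that hold for arbitrary offsets and targets.

We also borrow several devices: the tiling of a zonotope by parallelepipeds [17], the perturbation of the identity used in ellipsoid fitting [16], and Frieze's combination of a second moment with concentration [11]. Forming slabs from pairs of neurons goes back to Baum [2], and a related second moment computation appears in [1].

Section 2 fixes the model. Section 3 proves the facts about Gaussian patterns. Sections 4 and 5 treat the two algorithms, Section 6 treats training in pairs, and Section 7 concludes.

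## 2 Preliminaries

### 2.1 The Training Set

There are $P=\alpha N$ independent standard Gaussian patterns $x_i\in\mathbb R^N$, which form the rows of a matrix $X$. We ignore the rounding of $\alpha N$. The labels $y_i$ are independent and uniform in $\{1,\dots,M\}$, and independent of $X$. The number $M\ge2$ is fixed.

### 2.2 The Algorithms

Stage $t$ of *MPyramid-real* adds a layer of $M$ neurons. The net input of each is an affine function of $x$, of $|x|^2$, and of the outputs of all earlier neurons. The output $g_t(i)$ on pattern $i$ is the index of the largest net input. A tie gives the output 0, which counts as an error. A new neuron can thus use any linear combination of the indicators $\mathbf 1\{g_s=a\}$ with $s<t$ and $0\le a\le M$. For $M=2$ the layer is a single neuron, which outputs class 1 when its net input is nonnegative and class 2 otherwise.

The *tiling-like* algorithm has two classes, written $\pm1$. Stage $t$ adds a neuron $\operatorname{sgn}(w\cdot x+b)$, and the output $g_t$ is the product of the first $t$ neurons. Each stage therefore reverses the output on one halfspace.

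### 2.3 Trainers

Let $e_t$ be the number of errors of $g_t$. For $t\ge2$, let $G_t\ge0$ be the largest value of $e_{t-1}-e_t$ attainable given the earlier stages.

A trainer is *optimal* if it minimizes $e_t$ at every stage. It is *$\rho$-optimal* if $e_{t-1}-e_t\ge G_t/\rho$ for all $t\ge2$. We place no other restriction on it. We write $K(\varepsilon)$ for the first $t$ with $e_t\le\varepsilon P$.

### 2.4 Notation

- $\ell=\ln\alpha$ and $\kappa=\sqrt\ell$, so that $\ln\kappa=\frac12\ln\ln\alpha$.
- $Q$ is the standard Gaussian upper tail, and $h(s)=-s\ln s-(1-s)\ln(1-s)$.
- $X_I$ consists of the rows of $X$ indexed by $I$, and $\|\cdot\|$ is the operator norm.
- In counts and sums, a region is identified with the indices of the patterns it contains. Halfspaces include $\emptyset$ and $\mathbb R^N$.
- $c$ and $C$ are positive constants that depend only on $M$ and may change between occurrences.
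- $\alpha$ is large in terms of $M$ and any fixed $\delta,\varepsilon$, and $N$ is large in terms of $\alpha$.
- "With high probability" and $o_N(\cdot)$ refer to $N\to\infty$, while $o(1)$ refers to $\alpha\to\infty$.

### 2.5 Standard Inequalities

See [18] for background on the first three facts.

**(T1)** For $\theta<1$, the unit sphere of $\mathbb R^d$ has a $\theta$-net of size at most $(3/\theta)^d$. A cap of radius $\theta$ has normalized measure at most $\theta^{d-1}$.

**(T2)** A sum of independent $[0,q]$-valued variables with total mean $\mu$ lies in $[\mu/2-qs,\,2\mu+qs]$, except with probability $2e^{-s}$.

**(T3)** A $k\times N$ Gaussian matrix has norm at most $\sqrt k+\sqrt N+s$, except with probability $e^{-s^2/2}$. An $L$-Lipschitz function of a standard Gaussian vector exceeds its median by $s$ with probability at most $e^{-s^2/2L^2}$. For independent standard Gaussians $\xi_i$,
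$$\Pr\Big(\Big|\sum_i t_i(\xi_i^2-1)\Big|>2\|t\|_2\sqrt s+2\|t\|_\infty s\Big)\le2e^{-s}.$$

**(T4)** If $f$ is a polynomial of degree at most two in Gaussian variables and has variance at least 1, then $\Pr(|f|\le s)\le C\sqrt s$ [9].

**(T5)** Let $Y$ be a function of independent variables $b=(b_i)$, and let $Y^{(i)}$ be its value after resampling $b_i$. Suppose that always $\sum_i\mathbb E[(Y-Y^{(i)})_+^2\mid b]\le v$. Then $\operatorname{Var}Y\le v$ and $\Pr(Y\ge\mathbb EY+s)\le e^{-s^2/4v}$ [5].

## 3 Threshold Neurons on Gaussian Patterns

The events in this section depend on $X$ alone. They can therefore be applied to sets and offsets that depend arbitrarily on the labels and on earlier training.

### 3.1 Regularity of the Patterns

**Lemma 1** *With high probability the following hold.*

*(a) $\big||x_i|^2-N\big|\le N^{2/3}$ for all $i$, $\|X\|\le2\sqrt P$, and any $N$ patterns are linearly independent.*

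*(b) $\|X_I\|\le3\kappa\sqrt{|I|}$ whenever $|I|\ge N$.*

*(c) $\sum_{i\in I}|u\cdot x_i|\ge N\alpha^{-9}$ whenever $|u|=1$ and $|I|\ge2N$.*

*(d) With $r=\lfloor N/\ell\rfloor$, any $N-r$ patterns span a parallelepiped of volume at least $e^{-N}N^{(N-r)/2}$.*

*(e) For every unit vector $u$ and every real $\tau$,*
$$cPQ(\tau)-CN\ln\ell\le\#\{i:u\cdot x_i>\tau\}\le CPQ(\tau)+CN\ln\ell .$$

*(f) For every $I$ with $|I|\le cN/\ell$ and all signs $s_i$, some $u$ has $u\cdot x_i=s_i$ on $I$ and $|u\cdot x_i|<1$ outside $I$.*

**Proof:** Part (a) is standard. Part (f) is the exact reconstruction property of Gaussian matrices proved by Candès and Tao [8]. For (b), use (T3) with $s=2\kappa\sqrt k$ on each of the at most $(e\alpha)^k$ sets of size $k\ge N$.

If (c) fails, at least $3N/2$ patterns have $|u\cdot x_i|\le\alpha^{-8}$. Take the nearest point $u'$ in a net of mesh $\alpha^{-8.5}/4$. By (a), at most $N/4$ patterns have $|(u-u')\cdot x_i|>\alpha^{-8}$. So at least $5N/4$ have $|u'\cdot x_i|\le2\alpha^{-8}$. The probability that this happens at some net point is at most $(12\alpha^{8.5})^N(2e\alpha^{-7})^{5N/4}$, which tends to 0.

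In (d), the squared volume is a product of independent variables $\chi^2_d$ with $r<d\le N$. For large $N$, each satisfies $\mathbb E(\chi_d^2/d)^{-2\alpha}\le2$. Hence $\prod_d(\chi^2_d/d)\ge e^{-N}$, except with probability $2^Ne^{-2\alpha N}$. This survives a union bound over $2^P$ sets. Finally, $\prod_d d=N!/r!\ge e^{-N}N^{N-r}$.

For (e), take a net of mesh $1/(3\ell)$. By (b), moving $u$ to the net changes fewer than $N$ projections by more than $1/\kappa$. Apply (T2) with $s=CN\ln\ell$ at every net point and every threshold in $\kappa^{-1}\mathbb Z\cap[-1,3\kappa]$. For $0\le\tau\le2\kappa$, the values $Q(\tau\pm2/\kappa)$ are within constant factors of $Q(\tau)$, which gives the claim. The remaining $\tau$ follow by monotonicity, since $PQ(2\kappa)\le N$ and $Q(0)=1/2$. □

From now on we work on the event of Lemma 1.

### 3.2 Counting Neurons That Change Few Outputs

**Lemma 2** *Let $s_i$ be arbitrary signs, let $m_i$ be arbitrary real offsets, and let $n\ge N$. Among the sets $S(u)=\{i:s_i\,x_i\cdot u>m_i\}$ with $u\in\mathbb R^N$, at most $(C\kappa n/N)^N$ have size at most $n$.*

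**Proof:** Parts (a)–(d) of Lemma 1 are invariant under sign changes, so assume $s_i=1$. Choose one $u$ for each set, and raise the offsets by small generic amounts. The sets are preserved, and each chosen $u$ now lies in an open cell of the arrangement of hyperplanes $x_i\cdot u=m_i$. No $N+1$ of these hyperplanes meet.

Each set $B$ of $N$ indices determines a vertex $u_B$. Call $|S(u_B)|$ its *level*. A cell whose set has size at most $n$ has a vertex of level at most $n$, and each vertex touches $2^N$ cells. It therefore suffices to count these vertices.

Consider the convex function $\phi(u)=\sum_i(x_i\cdot u-m_i)_+$. Its subdifferential
$$\partial\phi(u_B)=\sum_{i\in S(u_B)}x_i+\sum_{i\in B}[0,1]\,x_i$$
has volume $|\det X_B|$. These parallelepipeds have disjoint interiors, because for an interior point $v$ the vertex $u_B$ is the only minimizer of $\phi(u)-v\cdot u$. By Lemma 1(b), those of level at most $3n$ lie in the ball of radius $12\kappa n$. Hence
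$$\sum_{B:\ \mathrm{level}\le3n}|\det X_B|\le(C\kappa n/\sqrt N)^N.\tag{1}$$
Individual determinants can be very small. The following claim lets us pass to large ones.

*Claim.* Let $B_0$ have level at most $n$, and let $A\subset B_0$ have size $N-r$, where $r=\lfloor N/\ell\rfloor$. Then some $B\supset A$ has level at most $3n$ and $|\det X_B|\ge e^{-23N}N^{N/2}$.

To prove it, let $E$ be the $r$-dimensional space orthogonal to the patterns in $A$, and let $\Pi$ be the orthogonal projection onto $E$. Put
$$u_0=u_{B_0},\qquad v_0=\Pi\sum_{i\in S(u_0)}x_i,\qquad Z=\sum_i[0,1]\,\Pi x_i .$$
The set $Z$ is convex, centrally symmetric, and contains $v_0$. By Lemma 1(a) and (c), its diameter is at most $2P$ and its width in every direction of $E$ is at least $N\alpha^{-9}$. Shrink $Z$ toward $v_0$ by the factor $\alpha^{-10}/4$. The resulting set $Z'\subset Z$ lies within distance $N\alpha^{-9}/2$ of $v_0$, and it contains a ball of radius $N\alpha^{-20}$.

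Let $v\in Z'$. Because $v\in Z$, the piecewise linear function $\phi(u)-v\cdot u$ is bounded below on $u_0+E$. It attains its minimum there at a vertex $u_B$ with $B\supset A$. Thus $v=\Pi\sum_i\lambda_ix_i$, where $\lambda_i$ is a subgradient of $s\mapsto s_+$ at $x_i\cdot u_B-m_i$. Now
$$(v-v_0)\cdot(u_B-u_0)=\sum_i\big(\lambda_i-\mathbf 1\{i\in S(u_0)\}\big)\,x_i\cdot(u_B-u_0).$$
Every term on the right is nonnegative, by monotonicity of subgradients. For $i\in S(u_B)\setminus S(u_0)$ the term equals $|x_i\cdot(u_B-u_0)|$. Since $|v-v_0|<N\alpha^{-9}$, Lemma 1(c) allows fewer than $2N$ such indices. So $B$ has level at most $3n$.

It follows that $Z'$ is covered by the sets $\Pi\partial\phi(u_B)$ with $B\supset A$ of level at most $3n$. There are at most $\binom Pr\le\alpha^{2r}$ of them. One has $r$-dimensional volume at least
$$\alpha^{-2r}(N\alpha^{-20}/\sqrt r)^r\ge e^{-22N}N^{r/2}.$$
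Multiplying this volume by the volume spanned by $A$ gives $|\det X_B|$. Lemma 1(d) now proves the claim.

By (1), at most $(C\kappa n/N)^N$ sets $B$ have the two properties in the claim. Each contains at most $2^N$ sets $A$, and each $A$ lies in at most $\binom Pr\le e^{2N}$ sets $B_0$. □

We next allow the neuron to use $|x|^2$ and the outputs of earlier neurons.

**Lemma 3** *Let $\Gamma$ be independent of $N$. With high probability the following holds for every partition of the patterns into at most $\Gamma$ groups, all index sets $R\subset I$, and all $n\ge N$. There are at most $(C\kappa(n/N)^6)^N$ sets $T$ with $|T\triangle R|\le n$ of the form*
$$T=\{i\in I:\ u\cdot x_i+a|x_i|^2+b_i\ge0\},$$
*where $b_i$ is constant on each group.*

**Proof:** The case $(u,a)=0$ contributes at most $2^\Gamma$ sets. Otherwise we may rescale the net input and write it as
$$f_i=u\cdot x_i+a\,\frac{|x_i|^2-N}{\sqrt N}+b_i,\qquad|u|^2+a^2=1 .$$
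The sum of the first two terms has absolute value at most $2\sqrt N$, so we may assume $|b_i|\le N$.

With high probability, no choice of partition and parameters gives $5N$ indices with $|f_i|\le3/N$. To see this, move $(u,a)$ to an $N^{-2}$-net and round $b$ to multiples of $N^{-2}$. This changes each $f_i$ by at most $1/N$. For fixed choices the $f_i$ are independent and have variance at least 1. By (T4), the probability in question is at most
$$(3N^2)^{N+1}(3N^3)^\Gamma(2\Gamma)^P(C/\sqrt N)^{5N}\longrightarrow0 .$$

Now round only $a$ and $b$ to multiples of $N^{-2}$, obtaining $\tilde f_i$. Put $s_i=-1$ on $R$ and $s_i=1$ elsewhere, and let $S=\{i\in I:s_i\tilde f_i>-2/N\}$. Then $S\supset T\triangle R$, and every other member of $S$ has $|f_i|\le3/N$. So $|S|\le6n$.

The set $S$ has the form in Lemma 2, with offset $N$ outside $I$ and with polynomially many possible offset vectors. Hence it has at most $(C\kappa n/N)^N$ possible values. Given $S$, we recover $T\triangle R$ by deleting at most $5N$ elements, which can be done in at most $(Cn/N)^{5N}$ ways. □

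### 3.3 Every Large Set Is Unbalanced on Some Halfspace

**Lemma 4** *With high probability the following holds for all $z\in\{-1,0,1\}^P$ and $d\in\mathbb R^P$. Suppose that $n\ge N$ indices have $z_i\ne0$ and $1\le d_i\le2$. Then there is a centered Gaussian random vector $w$ with $\operatorname{Var}(w\cdot x_i)\le2$ for all $i$ and*
$$\Big|\mathbb E_w\sum_iz_i\mathbf 1\{w\cdot x_i>d_i\}\Big|\ge c\sqrt{nN}.$$

**Proof:** Put $t_i=\frac1{40}z_i\sqrt{N/n}$ on these $n$ indices, and $t_i=0$ elsewhere. There are at most $3^P$ such vectors $t$. Fix one before drawing $X$, and set
$$B_0=\frac1N\sum_it_i(x_ix_i^\top-I).$$
Let $B$ be obtained by clipping the eigenvalues of $B_0$ to $[-\frac12,\frac12]$, and let
$$\Psi(X)=\sum_j\big|x_j^\top Bx_j/N-t_j\big| .$$

Applying the last inequality of (T3) with $s=3N$ on a $\frac14$-net shows that $\|B_0\|\le\frac12$, and hence $B=B_0$, with high probability. Also,
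$$\frac{x_j^\top B_0x_j}{N}=t_j\frac{|x_j|^4-|x_j|^2}{N^2}+\frac1{N^2}\sum_{i\ne j}t_i\big((x_i\cdot x_j)^2-|x_j|^2\big).$$
Given $x_j$, the last term is centered and has variance $2\|t\|_2^2|x_j|^4/N^4$. The expected distance of the whole expression from $t_j$ is therefore $O(N^{-1/2})$. So $\Psi\le N^{2/3}$ with probability tending to 1, uniformly in $t$.

On the set $\{\|X\|\le2\sqrt P\}$, the function $\Psi$ is $C\alpha^2$-Lipschitz in the Frobenius norm. Indeed, $X\mapsto B_0$ is $(\sqrt P/N)$-Lipschitz. Clipping is 1-Lipschitz, being the projection onto a convex set. Thus $X\mapsto XBX^\top/N$ is $(C\alpha\sqrt P/N)$-Lipschitz, and summing absolute diagonal deviations costs a further factor $\sqrt P$.

Extend $\Psi$ from this set to a Lipschitz function on all matrices. By (T3), the extension is at most $2N^{2/3}$ except with probability $\exp(-cN^{4/3}/\alpha^4)$. With high probability, then, $\Psi\le2N^{2/3}$ for all $t$ simultaneously.

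Let $w_\pm$ have covariance $(I\pm B)/N$. The variances $\sigma_{i,\pm}^2$ of $w_\pm\cdot x_i$ lie in $[\frac14,2]$, and $\sum_i|\sigma^2_{i,\pm}-(1\pm t_i)|=o_N(N)$. On $[\frac14,2]$, the function $s\mapsto Q(d/\sqrt s)$ is Lipschitz uniformly in $d$. Its derivative is at least $c$ when $1\le d\le2$. The expectations for $w_+$ and $w_-$ therefore differ by
$$\sum_iz_i\Big[Q\Big(\frac{d_i}{\sqrt{1+t_i}}\Big)-Q\Big(\frac{d_i}{\sqrt{1-t_i}}\Big)\Big]+o_N(N)\ \ge\ c\sqrt{nN}.$$
One of $w_+$ and $w_-$ satisfies the lemma. □

### 3.4 Progress on an Arbitrary Set of Errors

A *slab* is the region between two parallel hyperplanes.

**Lemma 5** *Fix $0<\delta<1/10$. With high probability the following holds for all disjoint index sets $U,V$ with $|U|\ge P/\ell^3$, and all $\lambda\ge\max\{\delta,\ln(|V|/|U|)\}$. Some halfspace $H$ satisfies*
$$|H\cap U|-|H\cap V|\ge(1-2\delta)\,N\Lambda/\lambda$$
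*with $\Lambda=\ln\kappa$, and some slab satisfies the same inequality with $\Lambda=\ell$.*

**Proof:** We treat both cases together. We may take $\lambda$ equal to its lower bound, so that $e^\lambda\le\ell^3$. Define $\gamma$, $p$ and $n$ by
$$\gamma=(1-\delta)N\Lambda/\lambda=p|U|(e^\lambda-1),\qquad n=pP .$$
Then $N\ell^{-4}\le n\le N\ell^5$, and $p$ takes at most $(P+1)^2$ values as $U$ and $V$ vary. Put
$$\eta=\ell^{-30},\qquad q_*=\alpha^{-1/9},\qquad\zeta=N\ell^{-17}.$$
Put $\theta=(\ln\ell)/\kappa$ for halfspaces and $\theta=e^\kappa/\alpha$ for slabs. In both cases $\ln(1/\theta)=(1-o(1))\Lambda$.

Reserve the last $J=\lceil N/\sqrt{\ln N}\rceil$ coordinates for independent trials. Let $a$ denote the other coordinates of a pattern, and let $b$ be one reserved coordinate. For a unit vector $v\in\mathbb R^{N-J}$, let
$$H_v=\{v\cdot a+b>\tau\}\quad\text{or}\quad H_v=\{|v\cdot a+b|\le\tau\},$$
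with $\tau$ chosen so that $H_v$ has Gaussian measure $p$. Write
$$q_i(v)=\Pr(x_i\in H_v\mid a_i),\qquad\omega_i(v,v')=\Pr(x_i\in H_v\cap H_{v'}\mid a_i).$$

*Step 1: many nearly disjoint regions.* We first check that
$$\mathbb E\big[q_i\mathbf 1\{q_i>q_*\}\big]\le\eta p/2,\qquad\mathbb E\,\omega_i(v,v')\le\eta p\ \text{ if }|v-v'|\ge\theta.\tag{2}$$

For halfspaces, $\tau^2=(4+o(1))\ell$. The event $q_i>q_*$ forces $v\cdot a_i>3\tau/4$, which has probability $\alpha^{-9/8+o(1)}$. This gives the first bound. For the second, average the two inequalities defining $H_v\cap H_{v'}$ to get
$$\mathbb E\,\omega_i\le Q\big(\tau/\sqrt{2-\theta^2/4}\big)\le p\,e^{-\tau^2\theta^2/32}\le\eta p .$$
Here we used that $Q(s)e^{s^2/2}$ is decreasing.

For slabs, $q_i\le\tau\le2p<q_*$. Membership in both slabs forces $|(v-v')\cdot a_i|\le2\tau$, so $\mathbb E\,\omega_i\le2\tau^2/\theta\le\eta p$. This proves (2).

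Apply (T2) with $s=6N\ell$ to the variables $\min(\omega_i,q_*)$, for every value of $p$ and every $\theta$-separated pair in an $\alpha^{-2}$-net. The function $\omega_i$ is 1-Lipschitz in each of $v\cdot a_i$ and $v'\cdot a_i$, so passing to the net changes the sum by at most $4N/\alpha$. Both this error and $6q_*N\ell$ are less than $\eta n/2$. With high probability,
$$\sum_i\min(\omega_i(v,v'),q_*)\le3\eta n\quad\text{whenever }|v-v'|\ge2\theta.\tag{3}$$

Fix vectors $a_i$ that satisfy (3), $|a_i|^2=N+o_N(N)$, and $\max_{i\ne j}|a_i\cdot a_j|=o_N(N)$. These conditions hold with high probability and do not involve $U$ or $V$. Now fix $U$ and $V$.

For uniformly random $v$, each pair $(v\cdot a_i,v\cdot a_j)$ with $i\neq j$ tends in total variation to a standard Gaussian pair, uniformly in $i$ and $j$. By Chebyshev's inequality, at least half of all $v$ satisfy
$$\Big|\sum_Uq_i-p|U|\Big|\le\eta n,\qquad\Big|\sum_Vq_i-p|V|\Big|\le\eta n,\qquad\sum_iq_i\mathbf 1\{q_i>q_*\}\le\eta n .$$
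Let $F$ be a maximal $2\theta$-separated set of such $v$. By (T1), $|F|\ge e^{(1-\delta/2)N\Lambda}$. For distinct $v,v'\in F$, summing over $U\cup V$ gives
$$\sum q_i\le2n,\qquad\sum q_i^2\le2\eta n,\qquad\sum\omega_i\le4\eta n.\tag{4}$$

*Step 2: a second moment.* Only the $b_i$ are now random. Let
$$Z_v=|H_v\cap U|-|H_v\cap V|,\qquad L_v=e^{\lambda Z_v}/\mathbb Ee^{\lambda Z_v}.$$
Under the law with density $L_v$, the events $x_i\in H_v$ are independent. Their probabilities are $q_ie^{\pm\lambda}+O(q_i^2e^{2\lambda})$, with the plus sign on $U$ and the minus sign on $V$. Similarly,
$$\ln\mathbb Ee^{\lambda Z_v}=\sum\big[q_i(e^{\pm\lambda}-1)+O(q_i^2e^{2\lambda})\big].$$
Up to errors of at most $\zeta/2$, the means of $Z_v$ and $\ln L_v$ under this law are therefore, respectively,
$$p|U|e^\lambda-p|V|e^{-\lambda}\ \ge\ \gamma,$$
$$p|U|(\lambda e^\lambda-e^\lambda+1)+p|V|(1-e^{-\lambda}-\lambda e^{-\lambda})\ \le\ \lambda\gamma=(1-\delta)N\Lambda .$$
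Both inequalities use $|V|\le e^\lambda|U|$. The mean of $|H_v\cap U|$ is at most $2N\ell^8$. For fixed $\alpha$, all three variances are $O(N)$.

Put $n'=\lceil N\ell^9\rceil$. It follows that the event
$$A_v=\{Z_v\ge\gamma-\zeta,\ \ |H_v\cap U|\le n',\ \ L_v\le|F|\}$$
satisfies $\mathbb E[L_v\mathbf 1_{A_v}]\ge\frac12$. With $\beta_i=e^{\pm\lambda}-1$, distinct $v,v'\in F$ satisfy
$$\mathbb EL_vL_{v'}=\prod_i\Big(1+\frac{\beta_i^2\,(\omega_i-q_i(v)q_i(v'))}{(1+\beta_iq_i(v))(1+\beta_iq_i(v'))}\Big)\le\exp\Big(e^{2\lambda}\sum\omega_i\Big)\le e^\zeta .$$
So $\sum_{v\in F}L_v\mathbf 1_{A_v}$ has mean at least $|F|/2$ and second moment at most $2|F|^2e^\zeta$. By the Cauchy–Schwarz inequality, some $A_v$ occurs with probability at least $e^{-\zeta}/8$.

*Step 3: amplification.* Let
$$Y=\max_{v\in F}\big(\min(|H_v\cap U|,n')-|H_v\cap V|\big),$$
and let $v$ attain the maximum. Resampling one $b_i$ lowers $Y$ by at most 1. For $i\in U$, a decrease requires $i\in H_v$ and $|H_v\cap U|\le n'$. For $i\in V$, a decrease has probability at most $q_i(v)$. Thus (T5) applies with the bound $n'+2n\le2n'$.

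Step 2 gives $\Pr(Y\ge\gamma-\zeta)\ge e^{-\zeta}/8$. Comparing with the tail bound in (T5),
$$\mathbb EY\ge\gamma-\zeta-\sqrt{8n'(\zeta+3)}\ge\gamma-4N\ell^{-4}.$$
By Chebyshev's inequality, $Y\ge\gamma-N\ell^{-3}\ge(1-2\delta)N\Lambda/\lambda$, except with probability $C\ell^{15}/N$. Note that $\max_vZ_v\ge Y$.

Given the $a_i$, the $J$ reserved coordinates are independent trials. All of them fail with probability at most $(C\ell^{15}/N)^J=o_N(3^{-P})$. A union bound over $U$ and $V$ completes the proof. □

## 4 The *MPyramid-real* Algorithm

**Theorem 1** *Each of the following holds with high probability, simultaneously for all trainers of the stated kind.*

*(a) For $M=2$, fixed $0\le\varepsilon<\frac12$, and an optimal trainer,*
$$K(\varepsilon)=(2+o(1))\,(\ln2-h(\varepsilon))\,\frac{\alpha}{\ln\ln\alpha}.$$

*(b) For every fixed $M$ and an optimal trainer, $c\alpha/\ln\ln\alpha\le K(0)\le C\alpha/\ln\ln\alpha$.*

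*(c) For every fixed $M$ and a $\rho$-optimal trainer with $1\le\rho\le\alpha$,*
$$K(0)\ge\frac{c\,\alpha}{\ln\ln\alpha+\ln\rho}.$$

*The upper bounds hold simultaneously for all labelings of the patterns.*

### 4.1 Good Training Changes Few Outputs

**Lemma 6** *Let $g$ and $g'$ be the outputs of two existing layers, possibly the same one. Let $D=\{g=a,\ g'=a'\}$, let $b\ne a$ be a class, and let $H$ be a halfspace. A new layer can reduce the number of errors, compared with $g$, by at least*
$$|H\cap D\cap\{y=b\}|-|H\cap D\cap\{y=a\}| .$$

**Proof:** On the patterns, write $H=\{f>0\}$, where $f$ is affine and $0<|f(x_i)|<1$. Give each neuron $j\ne b$ the net input $2\cdot\mathbf 1\{g=j\}$. Give neuron $b$ the net input
$$4\cdot\mathbf 1\{g=b\}+\mathbf 1\{g=a\}+\mathbf 1\{g'=a'\}+f .$$
The output is $b$ on $H\cap D$. Elsewhere it equals $g$, except possibly where $g=0$, and those patterns were already errors. For $M=2$, use the difference of the two net inputs. □

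For $t\ge2$, put
$$D_t=\{i:\ g_t(i)\ne g_{t-1}(i)\ \text{ or }\ g_{t-1}(i)=0\},\qquad\Delta_t=G_t+G_{t+1}.$$
The quantity $G_{t+1}$ is defined even if the algorithm stops at stage $t$.

**Lemma 7** *On the event of Lemma 4, every choice of labels and weights satisfies $|D_t|\le CN(1+\Delta_t/N)^2$.*

**Proof:** The set $D_t$ is a union of at most $(M+1)^2$ cells $D=\{g_t=a,\ g_{t-1}=a'\}$. Let $n_b$ count the patterns with label $b$ in such a cell, with $n_0=0$. Lemma 6 with $H=\mathbb R^N$ gives $n_b\le n_a+\Delta_t$ for every $b$. It therefore suffices to bound $n_a$.

The sum of $n_a-n_{a'}$ over the cells is $e_{t-1}-e_t\le\Delta_t$, and each term is at least $-\Delta_t$. Hence $n_a\le n_{a'}+C\Delta_t$ in every cell. This settles the cells with $a=0$ or $a'=0$.

In any other cell, put $z_i=\mathbf 1\{y_i=a'\}-\mathbf 1\{y_i=a\}$ on $D$ and $z_i=0$ outside $D$. Lemma 6 gives $\sum_Hz_i\le\Delta_t$ for every halfspace $H$. The same holds for the complement of $H$, and $\sum_iz_i\ge-C\Delta_t$. So $|\sum_Hz_i|\le C\Delta_t$ for every $H$. Lemma 4 with all $d_i=1$ now gives $n_a+n_{a'}\le\max(N,C\Delta_t^2/N)$. □

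### 4.2 Proof of the Lower Bounds

We use only the following consequence of Lemma 7:
$$|D_t|\le CN(\ln\ell+\Delta_t/N)^3.\tag{5}$$
Suppose that a $\rho$-optimal run stops after $K\le k$ stages, where $k\le\alpha$. Put $\nu_1=\lceil\alpha\rceil$, and $\nu_t=\max(1,\lceil|D_t|/N\rceil)$ for $t\ge2$. The error reductions sum to at most $P$, so $\sum_{t=2}^K\Delta_t\le4\rho P$. By (5) and Jensen's inequality,
$$\sum_{t=2}^K\ln\nu_t\le3k\ln\big(C(\ln\ell+\rho\alpha/k)\big).\tag{6}$$

We count all realizable output sequences that satisfy (6), without reference to the labels. Given $g_1,\dots,g_{t-1}$, group the patterns by these outputs. There are at most $\Gamma=(M+1)^{\lceil\alpha\rceil}$ groups. Every net input at stage $t$, and every difference of two net inputs, has the form in Lemma 3.

For $M=2$, apply that lemma with $R=\{g_{t-1}=1\}$. Given $\nu_t$, there are at most $(C\kappa\nu_t^6)^N$ choices of $g_t$.

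For $M\ge3$, write $f_j$ for the net input of neuron $j$. For distinct classes $a$ and $b$, the sets $\{g_{t-1}=a,\ f_b\ge f_a\}$ lie in $D_t$. Together with $g_{t-1}$ they determine $D_t$. The sets $D_t\cap\{f_b\ge f_a\}$ then determine $g_t$. Applying Lemma 3 with $R=\emptyset$ to each of these sets gives at most $(C\kappa\nu_t^6)^{2M^2N}$ choices. In both cases, the first stage is covered by taking $g_0=0$.

Put $\mu=1$ for $M=2$ and $\mu=2M^2$ otherwise. The number of sequences $(\nu_t)$ is bounded independently of $N$. The final output therefore belongs to a family, determined by $X$ alone, of size at most $e^{NW}$, where
$$W=\mu k\big(\ln\kappa+18\ln(\ln\ell+\rho\alpha/k)+C\big)+C\ell .$$

For (a), take $\rho=1$ and $k=\lfloor(1-\delta)(\ln2-h(\varepsilon))\alpha/\ln\kappa\rfloor$, with any fixed small $\delta>0$. Then $\alpha/k=O(\ln\ell)$, so $W=(1+o(1))k\ln\kappa$. Random labels differ from a given output on at most $\varepsilon P$ patterns with probability at most $e^{-P(\ln2-h(\varepsilon))}$. A union bound shows that $K(\varepsilon)>k$ with high probability.

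For (c), take $k=\lfloor c\alpha/(\ln\ell+\ln\rho)\rfloor$ with $c$ small. Then $W\le\frac12\alpha\ln M$, while a given output equals the labels with probability $M^{-P}$. This proves (c), and with it the lower bound in (b). □

### 4.3 Proof of the Upper Bounds

Let $g$ be the current output, and let $s$ be its fraction of errors.

*The last errors.* Choose a set $I$ of $\min(sP,\lfloor cN/\ell\rfloor)$ errors. For each class $j$, Lemma 1(f) gives a vector $u_j$ with the following properties: $u_j\cdot x_i=1$ on the members of $I$ with label $j$, $u_j\cdot x_i=-1$ on the rest of $I$, and $|u_j\cdot x_i|<1$ elsewhere.

Use the net inputs $u_j\cdot x+\beta\,\mathbf 1\{g=j\}$, with $\beta<2$ sufficiently close to 2. This corrects all of $I$ and creates no new error. Once $s\le\ell^{-5/2}$, an optimal trainer therefore finishes within $C\alpha\ell^{-3/2}$ further stages.

*The main phase for $M=2$.* After the first stage, $s\le\frac12$. Suppose $s>\ell^{-5/2}$. Put $U_a=\{g=a,\ y\ne a\}$ and $V_a=\{g=a,\ y=a\}$. Then
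$$\sum_{a=1}^2\Big(|U_a|-e^{-\delta}\frac s{1-s}|V_a|\Big)=(1-e^{-\delta})sP .$$
For the value of $a$ with the larger term, $|U_a|\ge P/\ell^3$ and $\ln(|V_a|/|U_a|)\le h'(s)+\delta$. By Lemmas 5 and 6, the next stage removes at least
$$(1-2\delta)\frac{N\ln\kappa}{h'(s)+\delta}$$
errors. The function $h(s)+\delta s$ is increasing and concave on $[0,\frac12]$, so it falls by at least $(1-2\delta)(\ln\kappa)/\alpha$ at each stage. Hence
$$K(\varepsilon)\le2+\frac{(\ln2-h(\varepsilon)+\delta)\,\alpha}{(1-2\delta)\ln\kappa}+C\alpha\ell^{-3/2}.$$
Since $\delta$ is arbitrary, this proves (a).

*The main phase for $M\ge3$.* Some set $U=\{g=a,\ y=b\}$ with $b\ne a$ has at least $sP/M^2$ elements. Apply Lemmas 5 and 6 with $V=\{g=a,\ y=a\}$ and $\lambda=\ln(M^2/s)$. The increasing concave function $s\ln(eM^2/s)$ starts at no more than $1+2\ln M$. It falls by at least $(1-2\delta)(\ln\kappa)/\alpha$ at each stage, which proves (b). □

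## 5 The Tiling-like Algorithm

The *storage capacity* $\alpha_c(k)$ of the algorithm is the supremum of the $\alpha$ for which $K(0)\le k$ with high probability.

**Theorem 2** *Parts (a) and (c) of Theorem 1 also hold for the tiling-like algorithm. In particular, for every optimal trainer,*
$$\alpha_c(k)=\big(\tfrac12+o(1)\big)\,k\log_2\ln k\qquad(k\to\infty).$$

**Proof:** For the upper bound, apply Lemma 5 with $U$ the errors and $V$ the correctly classified patterns, and reverse the output on $H$. For the last errors, Lemma 1(f) with all signs positive gives a halfspace containing exactly $I$. The calculation in Section 4.3 is unchanged.

For the lower bounds, let $D_t$ be the set reversed at stage $t$. Lemma 3 with $R=\emptyset$ counts the possible sets $D_t$. So Section 4.2 applies once we have proved (5).

Put $z_i=y_ig_t(i)$ on $D_t$, and $z_i=0$ elsewhere. Any halfspace $H$ could have been reversed at stage $t$, and can be reversed at stage $t+1$. Therefore
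$$-\sum_Hy_ig_{t-1}(i)\le G_t,\qquad-\sum_Hy_ig_t(i)\le G_{t+1}.$$
Since $g_{t-1}=-g_t$ on $D_t$, these inequalities give
$$\Big|\sum_Hz_i\Big|\le\Delta_t+|H\setminus D_t| .\tag{7}$$
We will apply Lemma 4 to halfspaces that lie almost entirely inside $D_t$.

Let $n=|D_t|$ and $L=(n/N)^{1/3}$. We may assume $L\ge\ln\ell$, since otherwise (5) holds. Write $D_t=\{i:u\cdot x_i>\tau_0\}$ with $|u|=1$, and put $\tau=\max(\tau_0,1)$. By Lemma 1(e), $cn\le PQ(\tau)\le Cn$. For $\tau\ge1$ and $j\ge0$, the Gaussian tail satisfies
$$Q(\tau+1/\tau)\ge cQ(\tau),\qquad Q(\tau+j/\tau)\le e^{-j}Q(\tau),\qquad Q(\tau-j/\tau)\le e^{2j}Q(\tau).$$
By Lemma 1(e) again, at least $cn$ projections $u\cdot x_i$ lie in $(\tau+1/\tau,\ \tau+C/\tau]$.

Put $\theta=1/(L\tau)$. Some interval $[\beta,\beta+\theta]$ with $\beta\ge\tau+1/\tau$ contains at least $cn/L=cNL^2\ge N$ of these projections. The corresponding patterns all lie in $D_t$. Set
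$$d_i=(\beta+2\theta-u\cdot x_i)/\theta ,$$
so that $1\le d_i\le2$ on these patterns. Lemma 4 gives a Gaussian vector $w$ for which the random halfspace $H=\{x:(u+\theta w)\cdot x>\beta+2\theta\}$ satisfies
$$\Big|\mathbb E_w\sum_Hz_i\Big|\ge cNL .$$

Every pattern outside $D_t$ has $\tau-j/\tau<u\cdot x_i\le\tau-(j-1)/\tau$ for some integer $j\ge1$. For each $j$ there are at most $Cne^{2j}$ such patterns, and each has $d_i\ge Lj$. Since $\operatorname{Var}(w\cdot x_i)\le2$,
$$\mathbb E_w|H\setminus D_t|\le CNL^3\sum_{j\ge1}e^{2j-L^2j^2/4}\le N .$$
Taking expectations in (7) gives $cNL\le\Delta_t+N$, which proves (5).

The formula for $\alpha_c(k)$ follows by inverting $K(0)=(2\ln2+o(1))\alpha/\ln\ln\alpha$. □

## 6 Training Two Stages at a Time

Finally we compare these sizes with what the same architectures can achieve. In *paired training*, the first stage is optimal. The later stages are added in pairs, and each pair is chosen to minimize the errors after its second stage.

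**Theorem 3** *With high probability the following hold. For two classes, paired training of either algorithm reaches zero errors with at most $(2\ln2+o(1))\alpha/\ln\alpha$ neurons, and every error-free network of either architecture has at least $(\ln2-o(1))\alpha/\ln\alpha$ neurons. For MPyramid-real with fixed $M\ge3$, both paired training and the smallest error-free network use $\Theta(\alpha/\ln\alpha)$ layers.*

**Proof:** A slab is the symmetric difference of two halfspaces, so two tiling-like stages can reverse the output on it. A slab is also an intersection $H_1\cap H_2$ of two halfspaces. In the pyramid, let the first layer $g'$ of a pair output class 1 on $H_1$ and class 2 elsewhere. Lemma 6 with $a'=1$ and $H=H_2$ then makes the required change on the slab.

A pair can also imitate any single stage. We may therefore repeat Section 4.3 using the slabs of Lemma 5. This replaces $\ln\kappa$ by $\ell$ and doubles the number of stages, which gives the upper bounds. The last errors cost only $O(\alpha\ell^{-3/2})$ stages.

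Conversely, fix the earlier outputs in a network with at most $\alpha$ stages. By Cover's bound [10], a neuron, or a comparison of two net inputs, realizes at most $(e\alpha)^{N+o_N(N)}$ dichotomies. For two classes, $k$ neurons thus realize at most $e^{k(1+\ell)N+o_N(N)}$ outputs. This is a vanishing fraction of the $2^P$ labelings when $k(1+\ell)<\alpha\ln2$. For $M\ge3$, a layer is determined by at most $M^2$ comparisons, and the same argument applies. □

## 7 Conclusions

On random tasks, *MPyramid-real* and the tiling-like algorithm with optimal training exceed the minimal network size by a factor of order $\ln\alpha/\ln\ln\alpha$. With two classes, each neuron stores about $\frac12\log_2\ln\alpha$ bits per weight, compared with a counting bound of $\log_2\alpha$.

Bringing the trainer closer to the best error reduction cannot remove this loss, since the lower bound applies to every approximately optimal trainer. The loss comes from optimizing one stage at a time. With two classes, paired training keeps the same architectures and the frozen weights, and comes within a factor $2+o(1)$ of minimal.

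The results are asymptotic, and $\ln\ln\alpha$ grows too slowly for them to predict sizes on small data sets. They also assume nothing about, and give no bound on, the running time of the trainer. Several questions remain open.

- *The constant for several classes.* Theorem 1 determines only the order when $M\ge3$.
- *Strictly layered networks.* The proofs use the access of every new neuron to the inputs, so they do not cover the *MTiling-real* algorithm of [15].
- *Structured labels.* Sections 3 and 4.1 do not depend on how the labels are generated. They may help to analyze constructive algorithms on tasks with a noisy target function.
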